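\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\lx}{\lambda_{l_{\cX}}}
\newcommand{\ly}{\lambda_{l_{\cY}}}
\newcommand{\oP}{o_{\mathbb P}(1)}
\newcommand{\bse}{\boldsymbol{e}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Sharp Guarantees for Density-Aware Farthest Point Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

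\begin{document}
\maketitle

\begin{abstract}
We study the selection of a small training set for regression from an unlabeled pool, without knowledge of the labels or the model. Climaco and Garcke bounded the expected prediction error of Lipschitz continuous models by a weighted fill distance. They also proposed Density-Aware Farthest Point Sampling (DA-FPS), a $2k$-approximation algorithm for a $k$-nearest-neighbor estimate of that distance. Under their assumptions, we determine the best possible error bound. It never exceeds their bound, the $k$-medoids bound or the Wasserstein bound, and it can be smaller than all three by an arbitrary factor. We then prove that the estimate minimized by DA-FPS controls the true error. For every density on a bounded subset of $\R^d$, $d\ge2$, the worst-case error of suitably tuned DA-FPS is asymptotically within a factor less than $2$ of that of the best training set of the same size. The factor is less than $1.33$ for large $d$. Finally, the exact approximation ratio of DA-FPS is $k$. We give an algorithm with ratio $2k/3$, which is optimal in general metrics unless $\mathrm{P}=\mathrm{NP}$.
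\end{abstract}

\section{Introduction}
In many scientific regression tasks, such as molecular property prediction, features are cheap and labels are expensive. One has a large unlabeled pool and can afford to label a small part of it. A selection rule is passive and model-agnostic if it looks only at the features, so that the labels it requests can serve many models. Theory should tell us how large the prediction error can be for a given training set, and whether a given rule makes this error small.

\citet{CG25} address both questions. Their main result, Theorem~4.2, bounds the expected error of a Lipschitz continuous model in terms of a weighted fill distance, whose weights compare the training density with the data density. These densities are unknown, so their algorithm, Density-Aware Farthest Point Sampling (DA-FPS), greedily reduces an estimated weighted fill distance built from $k$ nearest neighbors. Their Theorem~7.1 shows that it minimizes this estimate within a factor $2k$. Neither result is shown to be sharp. Moreover, the two results concern different quantities and do not combine into an error guarantee for DA-FPS. The authors leave this connection open, along with the analysis of the initial Farthest Point Sampling (FPS) phase used in their experiments.

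Our main result, Theorem~\ref{thm:main}, replaces their error bound with the exact worst case. It uses the same assumptions and the same information, and we construct regression problems whose errors come arbitrarily close to it. Hence this information admits no further improvement.

Next we connect the algorithm to the error. Theorem~\ref{thm:link} bounds the true expected error directly by the estimated weighted fill distance. Theorem~\ref{thm:dafps} deduces that DA-FPS is asymptotically within a factor $2\Delta_d^{1/d}$ of the best training set, where $\Delta_d$ is the sphere packing density of $\R^d$. The data density need not be continuous, bounded, or bounded away from zero. Neither FPS nor uniform sampling has a factor independent of the density. Finally, Theorem~\ref{thm:approx} lowers the factor $2k$ to the sharp value $k$ for every length of the FPS phase, and determines the best factor attainable in polynomial time in general metrics.

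Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:bound} contains the error bound. Sections~\ref{sec:dafps} and~\ref{sec:analysis} describe and analyze DA-FPS, and Section~\ref{sec:examples} gives two examples. Section~\ref{sec:conclusion} lists what remains open and is followed by a table of notation. The proofs are in the appendices.

\section{Related work}\label{sec:related}
Error bounds in terms of the unweighted fill distance appear in \citet{SS18} and \citet{CG24}. \citet{Shui20} use the Wasserstein distance between the training and data distributions. \citet{dM22} use the mean distance to the training set, which is the $k$-medoids objective. In domain adaptation, \citet{Wu19} relax distribution alignment by allowing a bounded density ratio. The closest precursor of our upper bound is due to \citet{Naram25}, who use partial transport to an inflated training measure. We use this device too. Their bounds involve reweighted individual losses and the error of an ideal predictor. Ours charges untransported mass by its distance to the training set, treats label noise separately, and has a matching lower bound. \citet{CX26} give a transport bound that also uses distances between conditional label distributions, which are not available in our setting.

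Minimizing the mean distance to $b$ points is the quantization problem \citep{Zador82,GL00,Gruber04}. \citet{Clarkson06} relates nets and farthest point selection in a suitably weighted metric to near-optimal approximation. \citet{LP15} and \citet{ENLP20} analyze the greedy rule that minimizes the quantization error at every step. Theorem~2.8 of the latter paper obtains the optimal dependence on the density for almost radially non-increasing densities, with a constant that depends on their shape. We analyze the unmodified DA-FPS rule on a sample and obtain a constant that depends only on the dimension. We do not claim that DA-FPS outperforms dedicated quantization algorithms.

The product of a radius and the number of points within it is close to the value of a ball in \citet{MP03}. Our bound $k$ refines the pigeonhole argument of \citet{Gonzalez85} as used by \citet{CG25}. Our threshold algorithm follows the disjoint-ball method of \citet{HS85} and \citet{Plesnik87}, but it scans the largest balls first and moves some of the centers. The hardness proofs adapt ideas from \citet{HN79} and \citet{ACKS15}.

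\section{Problem definition}\label{sec:problem}
This section recalls the setting of \citet{CG25}. The feature space $\cX\subset\R^d$ is a bounded Borel set and the label space $\cY\subset\R$ is an interval. The data distribution $p_{\cD}$ and the training distribution $p_{\cL}$ on $\cX\times\cY$ have the same conditional law of $Y$ given $X$. We write $P$ and $Q$ for their marginals on $\cX$, and $p$ and $q$ for the corresponding densities, extended by zero to $\R^d$.

The pool $D$ consists of $n$ independent samples from $P$. Labeling a set $L\subset D$ of $b\ge1$ locations gives a training set $\cL$ and a model $m_{\cL}$. For an error function $l\ge0$, put
\[
R_{\cD}:=\E_{p_{\cD}}[l(X,Y,m_{\cL})],\qquad R_{\cL}:=\E_{p_{\cL}}[l(X,Y,m_{\cL})].
\]
The aim is to choose $L$ so that $R_{\cD}$ is small.

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball and $V_d$ for the volume of the unit ball. The distance to $L$ and its mean are
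\[
\delta_L(x):=\min_{x'\in L}\|x-x'\|,\qquad M(L):=\int\delta_L\,dP .
\]

\section{Sharp bound for the expected prediction error}\label{sec:bound}
In this section we recall the known bound, define the quantity that replaces the weighted fill distance, and state our main result.

We use the two assumptions of \citet{CG25}, stated in Appendix~\ref{app:assumptions}. The first says that the conditional mean of the label is $\lambda_p$-Lipschitz and that the mean absolute label noise is at most $\epsilon$. The second says that $l$ is $\lx$-Lipschitz in $x$, is convex and $\ly$-Lipschitz in $y$, and has conditional expectation at most $\epsilon_{\cL}$ at the training locations. Put
\[
C:=\lx+\ly\lambda_p,\qquad \eta:=\ly\epsilon .
\]
The weighted fill distance is $W:=\sup_{\cX}\delta_L\psi$, where $\psi=1-q/p$ on $\{p>0\}$ and $\psi=0$ elsewhere. Theorem~4.2 of \citet{CG25} reads
\begin{equation}\label{eq:old}
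R_{\cD}\le C\,W+(\eta+\epsilon_{\cL})\,Q(p<q)+R_{\cL}.
\end{equation}

The error at a location can be controlled either through the nearest training point or through nearby mass of $Q$. The next definition makes the best choice between the two, when each unit of the mass of $Q$ may be used $t$ times.

\begin{definition}
For $t\ge0$, let $\Pi_t$ be the set of non-negative measures $\pi$ on $\cX\times\cX$ whose marginals satisfy $\pi_1\le P$ and $\pi_2\le tQ$. The \emph{transport fill cost} of $L$ is
\begin{equation}\label{eq:F}
F_t:=\inf_{\pi\in\Pi_t}\left\{C\int\|x-x'\|\,d\pi(x,x')+\int(\epsilon_{\cL}+C\delta_L)\,d(P-\pi_1)\right\}.
\end{equation}
For $e\ge0$ we set
\begin{equation}\label{eq:B}
\cB(e):=\inf_{t\ge0}\Big\{\underbrace{F_t}_{\text{geometry}}+\underbrace{\eta\int(p-tq)_+\,dx}_{\text{label noise}}+\underbrace{t\,e}_{\text{training error}}\Big\}.
\end{equation}
\end{definition}

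\begin{theorem}\label{thm:main}
Let $p,q$ be densities on $\cX$ and let $L\subset\cX$ be finite and non-empty.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{as:1} and~\ref{as:2},
\[
R_{\cD}\le\cB(R_{\cL}).
\]
\item[(b)] Fix positive numbers $\lambda_p,\lx,\ly,\epsilon,\epsilon_{\cL},e$ and take $\cY=\R$. Consider all conditional label laws, error functions and models that satisfy the assumptions with these constants and have $R_{\cL}\le e$. The supremum of $R_{\cD}$ over them equals $\cB(e)$. It is approached with labels that have a density and with $l$ a multiple of the absolute error.
\item[(c)] Without the constraint on $R_{\cL}$, the supremum in (b) equals $C\,M(L)+\eta+\epsilon_{\cL}$.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. To compare with~\eqref{eq:old}, take $t=1$ and let $\pi$ keep the mass $\min\{p,q\}$ in place. With $\mathrm{TV}:=\int(p-q)_+\,dx$, this gives
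\[
\cB(R_{\cL})\le C\int\delta_L\,(p-q)_+\,dx+(\eta+\epsilon_{\cL})\,\mathrm{TV}+R_{\cL}.
\]
The integral equals $\int_{\{p>q\}}\delta_L\psi\,dP\le W\,P(p>q)$, and $\mathrm{TV}=Q(p<q)-P(p<q)$. So this choice alone improves~\eqref{eq:old} by at least
\[
C\,W\,P(p\le q)+(\eta+\epsilon_{\cL})\,P(p<q).
\]

Other choices recover the other standard bounds, in the form they take under our assumptions. Taking $t=0$ gives the $k$-medoids bound
\begin{equation}\label{eq:medoid}
R_{\cD}\le C\,M(L)+\eta+\epsilon_{\cL}.
\end{equation}
Taking $t=1$ and an optimal coupling gives the Wasserstein bound $C\,\mathcal W_1(P,Q)+\eta\,\mathrm{TV}+R_{\cL}$. If $p\le tq$, keeping all mass in place gives the density ratio bound $tR_{\cL}$. Section~\ref{sec:examples} shows that $\cB$ can be arbitrarily smaller than all of these at once. By part (b), no valid bound that depends only on $p,q,L$, the constants and an upper bound for $R_{\cL}$ can be smaller than $\cB$.

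At the time of selection we know nothing about $R_{\cL}$. By part (c), the quantity that determines the worst-case error is then $M(L)$. Note that~\eqref{eq:medoid} does not involve $q$, so it applies to any selection rule.

\section{Density-Aware Farthest Point Sampling (DA-FPS)}\label{sec:dafps}
We now turn to the quantity that can be computed from the pool. We show that it controls $M(L)$, and then recall the algorithm.

\subsection{Estimated weighted fill distance}
For non-empty $L\subset D$ and an integer $k\ge1$, define
\begin{equation}\label{eq:Wk}
\omega^k_L(x):=\min\big\{k,\,|D\cap B(x,\delta_L(x))|\big\},\qquad
W^k(L):=\max_{x\in D}\ \omega^k_L(x)\,\delta_L(x).
\end{equation}
This is the estimated weighted fill distance of \citet{CG25}, with two conventions. Their radii contain an arbitrarily small tolerance. We omit it, since on a given pool it has no effect once it is small enough. We also cap the count at $k$ when distances are tied, as their proofs do by using $\omega^k_L\le k$. Adding points to $L$ cannot increase $W^k(L)$.

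In asymptotic statements $p$ is fixed, $n\to\infty$, and the other parameters are deterministic functions of $n$. We write $\xi_n\le c+\oP$ if $\Pr(\xi_n>c+\theta)\to0$ for each $\theta>0$. Put
\[
J:=V_d^{-1/(d+1)}\int p^{d/(d+1)}\,dx,
\]
which is finite because $\cX$ is bounded.

\begin{theorem}\label{thm:link}
Let $d\ge2$ and let $p$ be any density on $\cX$. Suppose that $s=s_n>0$ satisfies
\begin{equation}\label{eq:scale}
s\to0,\qquad ns^d\to\infty,\qquad k/(ns^d)\to\infty .
\end{equation}
Let $L\subset D$ be chosen by any measurable rule such that $W^k(L)\le ns^{d+1}$ with probability tending to one. Then
\[
M(L)\le\Big(\frac{d}{d+1}\,J+\oP\Big)\,s .
\]
\end{theorem}

The proof is in Appendix~\ref{app:link}. Together with~\eqref{eq:medoid}, the theorem bounds the true error in terms of $(W^k(L)/n)^{1/(d+1)}$. Neither the training density nor $W$ has to be estimated.

\subsection{DA-FPS algorithm}
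DA-FPS starts from one point of $D$ chosen uniformly at random and has a parameter $0\le u\le b$. While $|L|<u$, it takes an \emph{FPS step}, which adds a pool point maximizing $\delta_L$. It then takes \emph{weighted steps} until $|L|=b$. A weighted step adds a pool point maximizing the \emph{score} $\omega^k_L\delta_L$, so the score of the added point equals the current value of $W^k(L)$. Ties are broken by index. The number of weighted steps is
\[
b':=b-\max\{u,1\}.
\]

\section{Analysis of DA-FPS}\label{sec:analysis}
In this section we give two guarantees. The first concerns the prediction error on a random pool. The second concerns the minimization of $W^k$ on an arbitrary pool.

\subsection{Expected prediction error}
Let $M_b^*$ be the infimum of $M(S)$ over all sets $S\subset\R^d$ of $b$ points. These sets may depend on $p$ and need not lie in the pool. Let $\Delta_d$ be the largest density of a packing of $\R^d$ by congruent balls.

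\begin{theorem}\label{thm:dafps}
Let $d\ge2$ and let $p$ be any density on $\cX$. Suppose that $b'\to\infty$, $b'/n\to0$ and $kb'/n\to\infty$. Then the output $L$ of DA-FPS satisfies
\begin{equation}\label{eq:ratio}
M(L)\le\big(2\Delta_d^{1/d}+\oP\big)\,(b/b')^{1/d}\,M_b^* .
\end{equation}
In particular, if $u=o(b)$, then under Assumptions~\ref{as:1} and~\ref{as:2}
\[
R_{\cD}\le\big(2\Delta_d^{1/d}+\oP\big)\,C\,M_b^*+\eta+\epsilon_{\cL}.
\]
\end{theorem}

We prove this in Appendix~\ref{app:dafps}. By Theorem~\ref{thm:main}(c), every training set of size $b$ has worst-case error at least $CM_b^*+\eta+\epsilon_{\cL}$. The factor $2\Delta_d^{1/d}$ is less than $2$ for all $d\ge2$. It is less than $1.33$ for large $d$, since $\Delta_d\le2^{-(0.599+o(1))d}$ \citep{KL78}.

The theorem also gives sufficient conditions on the hyperparameters. It is enough for $k$ to be large compared with $n/b'$, and the FPS phase changes the guarantee only by the factor $(b/b')^{1/d}$.

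\subsection{Approximation ratio}
Here $D$ may be any finite metric space, whose distance we still write as $\|x-y\|$. For $1\le b<n$, let $W^*:=\min\{W^k(L):L\subset D,\ |L|=b\}$. Define
\[
\phi(x,y):=\|x-y\|\,\min\big\{k,\,|D\cap B(x,\|x-y\|)|\big\}.
\]
For fixed $x$ this is an increasing function of $\|x-y\|$. Hence $W^k(L)=\max_{x\in D}\min_{y\in L}\phi(x,y)$.

\begin{algorithm}[ht]
\caption{Threshold selection}\label{alg:threshold}
\textbf{Input:} Pool $D$, budget $b$, neighborhood size $k\ge3$.\\
\textbf{Output:} Subset $L\subset D$ with $|L|=b$.
\begin{algorithmic}[1]
\For{each value $\tau$ of $\phi$, in increasing order}
\State For $x\in D$, set $A_x:=\{y\in D:\phi(x,y)\le\tau\}$ and $r_x:=\max_{y\in A_x}\|x-y\|$.
\State Scan $D$ by non-increasing $r_x$. Keep $x$ if $A_x\cap A_{x'}=\emptyset$ for all $x'$ kept earlier.
\If{at most $b$ points are kept}
\State For kept $x$, let $c_x:=x$ if $r_x\le\tau/3$, and otherwise let $c_x$ be the unique point of $A_x\setminus\{x\}$.
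\State \Return the points $c_x$, completed arbitrarily to a set of size $b$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:approx}
\leavevmode
\begin{enumerate}
\item[(a)] For $k\ge2$, every $u$ and every starting point, DA-FPS returns $L$ with $W^k(L)\le kW^*$. The factor $k$ cannot be lowered, even for $D\subset\R$ and a random starting point.
\item[(b)] For $k\ge3$, Algorithm~\ref{alg:threshold} runs in polynomial time and returns $L$ with $W^k(L)\le\frac{2k}{3}W^*$.
\item[(c)] For each fixed $k\ge3$, it is NP-hard to approximate $W^*$ in finite metric spaces within any constant factor less than $2k/3$. For Euclidean pools, with the dimension part of the input, the same holds for any constant factor less than $\frac{\sqrt{15}}{9}k\approx0.43k$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:approx}. Thus a loss linear in $k$ is unavoidable for efficient minimization of $W^k$, unless $\mathrm P=\mathrm{NP}$. In the regime of Theorem~\ref{thm:dafps}, this loss does not carry over to the prediction error.

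\section{Simple illustration of the bounds}\label{sec:examples}
Two examples show how large the improvements can be.

\paragraph{The error bounds.}
Let $\cX=[0,1]$ and $p=1$. Split $\cX$ into an even number $N$ of equal intervals. On the right half of each interval let $q=0$. On the left half let $q=3$ if the interval lies in $[0,1/2]$, and $q=1$ otherwise. Take $t=2$, keep the left halves in place, and shift each right half onto its left half. This gives
\[
\cB(R_{\cL})\le \frac{C}{4N}+\frac{\eta}{2}+2R_{\cL}.
\]
For any $b$ points we have $P(\delta_L>r)\ge1-2br$. Hence $M(L)\ge1/(4b)$ and $W\ge1/(2b)-1/(2N)$. Comparing the means of $P$ and $Q$ gives $\mathcal W_1(P,Q)\ge1/8$, and no $t$ satisfies $p\le tq$. Now fix $b$ and $C$, and let $1/N$, $\eta$ and $R_{\cL}$ tend to zero. Our bound tends to zero, while~\eqref{eq:old} and the three other bounds of Section~\ref{sec:bound} do not.

\paragraph{The sampling rules.}
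Let $d\ge2$, $\cX=[0,1]^d$ and $p=\theta+(1-\theta)\theta^{-d}\mathbf 1_{[0,\theta]^d}$, with fixed $0<\theta\le1/2$. We work in the regime of Theorem~\ref{thm:dafps} with $u=0$, and all implied constants depend only on $d$. Since $\int p^{d/(d+1)}\le2\theta^{d/(d+1)}$, inequality~\eqref{eq:absolute} below shows that DA-FPS has $M(L)=O(\theta b^{-1/d})$ with probability tending to one.

For uniform sampling, at interior points outside the small cube, $\Pr(\delta_L(x)>rb^{-1/d})\to\exp(-\theta V_dr^d)$. Fatou's lemma gives $\E M(L)=\Omega(\theta^{1-1/d}b^{-1/d})$.

For FPS, take a grid whose number of cells is a large constant times $b$. With probability tending to one the pool occupies at least half of the cells, so any $b$ points leave some pool point at distance $\Omega(b^{-1/d})$. The points chosen by FPS are then $\Omega(b^{-1/d})$ apart. A constant fraction of the small cube is therefore at distance $\Omega(b^{-1/d})$ from them, and $M(L)=\Omega(b^{-1/d})$. Both rules lose an unbounded factor against DA-FPS as $\theta\to0$.

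\section{Conclusion}\label{sec:conclusion}
We determined the worst-case expected prediction error under the assumptions of \citet{CG25}. We also showed that DA-FPS is asymptotically within an absolute constant of the best training set, and we found the approximation threshold of its objective in general metrics.

Some questions remain. Theorems~\ref{thm:link} and~\ref{thm:dafps} hold in fixed dimension and give no rate of convergence, so they do not certify performance on a particular high-dimensional pool. We do not know whether $2\Delta_d^{1/d}$ is the best constant for DA-FPS. For Euclidean pools, the approximation threshold is located only between $\sqrt{15}\,k/9$ and $2k/3$. This work is theoretical, and we have not tested Algorithm~\ref{alg:threshold} experimentally.

\section*{Notation}
\begin{center}\small
\begin{tabular}{ll}
\textbf{Symbol}&\textbf{Description}\\
$D$, $L$& Pool of $n$ locations, selected set of $b$ locations\\
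$P,Q$ and $p,q$& Data and training marginals, and their densities\\
$R_{\cD}$, $R_{\cL}$& Expected errors under the data and training distributions\\
$\delta_L$, $M(L)$, $M_b^*$& Distance to $L$, its mean under $P$, best mean for $b$ points\\
$F_t$, $\cB$& Transport fill cost~\eqref{eq:F}, sharp bound~\eqref{eq:B}\\
$W$, $W^k(L)$, $W^*$& Weighted fill distance, its estimate~\eqref{eq:Wk}, minimum of the estimate\\
$u$, $b'$& Size at which the FPS phase ends, number of weighted steps\\
$V_d$, $\Delta_d$& Volume of the unit ball, sphere packing density
\end{tabular}
\end{center}

\appendix

\section{Assumptions}\label{app:assumptions}
The following are the assumptions of \citet{CG24,CG25}.

\begin{assumption}\label{as:1}
For every $x\in\cX$ we have $\E[\,|Y|\mid x]<\infty$. The function $\mu(x):=\E[Y\mid x]$ is $\lambda_p$-Lipschitz, and $\E[\,|Y-\mu(x)|\mid x]\le\epsilon$ for every $x\in\cX$.
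\end{assumption}

\begin{assumption}\label{as:2}
The function $l(x,y,m_{\cL})$ is $\lx$-Lipschitz in $x$, and convex and $\ly$-Lipschitz in $y$. The conditional error $f(x):=\E[l(x,Y,m_{\cL})\mid x]$ is finite on $\cX$ and at most $\epsilon_{\cL}$ on $L$.
\end{assumption}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Put $\bar g:=\epsilon_{\cL}+C\delta_L$. Let $\cG$ be the convex set of $C$-Lipschitz functions $g$ on $\cX$ with $0\le g\le\bar g$. Step~1 proves (a). Steps 2 and 3 identify $\cB$ with the value of a maximization problem, and Step~4 turns the feasible points of that problem into regression problems.

\paragraph{Step 1.}
Let $g(x):=l(x,\mu(x),m_{\cL})$ and $h:=f-g$. The function $g$ is non-negative and $C$-Lipschitz. Jensen's inequality gives $h\ge0$, and Lipschitz continuity in $y$ gives $h\le\eta$. On $L$ we have $g\le f\le\epsilon_{\cL}$, so $g\in\cG$. For $t\ge0$ and $\pi\in\Pi_t$, we use $g\ge0$ and $\pi_2\le tQ$ to obtain
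\begin{align*}
R_{\cD}-tR_{\cL}&=\int h\,(p-tq)\,dx+\int g\,dP-t\int g\,dQ\\
&\le\eta\int(p-tq)_+\,dx+\int g\,d(P-\pi_1)+\int\big(g(x)-g(x')\big)\,d\pi\\
&\le\eta\int(p-tq)_+\,dx+\int\bar g\,d(P-\pi_1)+C\int\|x-x'\|\,d\pi .
\end{align*}
Taking infima proves (a). Since $\cB$ is non-decreasing, the supremum in (b) is at most $\cB(e)$. The choice $t=0$ gives the upper bound in (c).

\paragraph{Step 2.}
We show that for every $t\ge0$,
\begin{equation}\label{eq:dual}
\sup_{g\in\cG}\int g\,d(P-tQ)\ge F_t .
\end{equation}
Following \citet{CM10}, add an isolated point $*$ to the closure $\bar\cX$, and let $\nu$ be the unit mass at $*$. Consider transport from $P+t\nu$ to $tQ+\nu$ with the continuous cost
\[
\kappa(x,x')=C\|x-x'\|,\qquad\kappa(x,*)=\bar g(x),\qquad\kappa(*,x')=\kappa(*,*)=0\qquad(x,x'\in\bar\cX).
\]
The restriction $\pi$ of any coupling to $\cX\times\cX$ lies in $\Pi_t$, and the coupling sends the mass $P-\pi_1$ to $*$. Its cost is therefore at least $F_t$.

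Kantorovich duality \citep[Theorem~1.3]{Villani03} states that the minimal cost equals the supremum of
\[
\int\alpha\,d(P+t\nu)-\int\beta\,d(tQ+\nu)
\]
over continuous $\alpha,\beta$ on $\bar\cX\cup\{*\}$ with $\alpha(x)-\beta(x')\le\kappa(x,x')$. Adding the same constant to $\alpha$ and $\beta$ changes nothing, so assume $\alpha(*)=0$. Then $\beta\ge0$ everywhere. Define
\[
g(x):=\min\Big\{\bar g(x),\ \inf_{x'\in\bar\cX}\big(\beta(x')+C\|x-x'\|\big)\Big\}.
\]
Then $g\in\cG$ and $g\le\beta$. The constraints and $\beta(*)\ge0$ give $\alpha\le g+\beta(*)$ on $\cX$. The dual objective is thus
\[
\int\alpha\,dP-t\int\beta\,dQ-\beta(*)\le\int g\,d(P-tQ),
\]
which proves~\eqref{eq:dual}.

\paragraph{Step 3.}
Call $(g,h)$ admissible if $g\in\cG$ and $h:\cX\to[0,\eta]$ is Borel. For $e'\ge0$, let
\[
v(e'):=\sup\Big\{\int(g+h)\,dP:\ (g,h)\text{ admissible},\ \int(g+h)\,dQ\le e'\Big\}.
\]
This function is finite, concave and non-decreasing on $[0,\infty)$. As $e>0$, there is $t\ge0$ with $v(e')\le v(e)+t(e'-e)$ for all $e'\ge0$. Taking $e'=\int(g+h)\,dQ$ shows that every admissible pair satisfies
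\[
te+\int(g+h)\,d(P-tQ)\le v(e).
\]
Choose $h=\eta\mathbf 1_{\{p>tq\}}$ and take the supremum over $g$. By~\eqref{eq:dual}, we obtain $\cB(e)\le v(e)$.

\paragraph{Step 4.}
Let $(g_0,h_0)$ be admissible with $\int(g_0+h_0)\,dQ\le e$. The finite set $L$ is null for $P$ and $Q$, so we may assume that $h_0=0$ on $L$. Fix $\theta\in(0,1)$ and $H\ge\max\{\eta,\sup_{\cX}\bar g\}$. Put $(g,h):=(1-\theta)(g_0,h_0)$ and $\theta':=\theta\min\{\epsilon_{\cL},\eta,e\}$.

Given $X=x$, let $\xi$ take each of the values $\pm H$ with probability $h(x)/(2H)$, and the value $0$ otherwise. Let $\zeta$ be independent and uniform on $[-\theta',\theta']$. Define
\[
Y:=\frac{\lambda_p}{C}\,g(x)+\frac{\xi+\zeta}{\ly},\qquad
m_{\cL}(x):=-\frac{\lx}{\ly C}\,g(x),\qquad
l(x,y,m):=\ly|y-m(x)| .
\]
The label has a conditional density. Its conditional mean $\lambda_pg/C$ is $\lambda_p$-Lipschitz, and its mean absolute noise is at most $(h+\theta')/\ly\le\epsilon$. The error function has the required convexity and Lipschitz constants.

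We have $l(x,Y,m_{\cL})=|g(x)+\xi+\zeta|$. Since $0\le g\le H$, we also have $\E|g+\xi|=g+h-gh/H$. Hence
\[
g+h-\frac{gh}{H}-\theta'\ \le\ f\ \le\ g+h+\theta' .
\]
The upper estimate gives $f\le\epsilon_{\cL}$ on $L$ and $R_{\cL}\le e$, so all requirements hold. As $H\to\infty$ and $\theta\to0$, the error $R_{\cD}$ tends to $\int(g_0+h_0)\,dP$. The supremum in (b) is therefore at least $v(e)\ge\cB(e)$. For (c), apply the same construction to $(g_0,h_0)=(\bar g,\eta)$ with $e$ large enough.
\end{proof}

\section{Proof of Theorem~\ref{thm:link}}\label{app:link}
Let $P_n$ be the empirical measure of the pool, and put
\[
\rho(z):=(V_d\,p(z))^{-1/(d+1)}\in(0,\infty].
\]
Thus $p(z)V_dr^{d+1}$ is greater than $1$ for $r>\rho(z)$ and less than $1$ for $r<\rho(z)$. Direct computation gives
\begin{equation}\label{eq:rho}
\int\rho\,dP=\frac1{V_d}\int\rho^{-d}\,dz=J,\qquad\int\rho^{d+1}\,dP\le\frac{\operatorname{vol}(\cX)}{V_d}.
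\end{equation}
For fixed $T\ge1$, partition $\R^d$ into a grid of half-open cubes of side $Ts$, and let $K(z)$ be the cube containing $z$. This proof and the next both estimate a quantity on $K(z)$, integrate over $z$, and then let $T\to\infty$. They use two elementary lemmas.

\begin{lemma}\label{lem:local}
Suppose that $s\to0$ and $ns^d\to\infty$. For each Lebesgue point $z$ of $p$ and fixed $a,r>0$,
\[
\sup_{\|y-z\|\le as}\big|s^{-d}P_n(B(y,rs))-p(z)V_dr^d\big|\to0\quad\text{in probability}.
\]
\end{lemma}
\begin{proof}
For fixed $w\in\R^d$ and $r'>0$, the mean of $s^{-d}P_n(B(z+sw,r's))$ tends to $p(z)V_d(r')^d$, because $z$ is a Lebesgue point. Its variance is at most its mean divided by $ns^d$, so it converges in probability. Fix $0<\theta<r$ and a finite $\theta$-net of $B(0,a)$. Each ball in the statement lies between $B(z+sw,(r-\theta)s)$ and $B(z+sw,(r+\theta)s)$ for some $w$ in the net. Apply the convergence to these finitely many balls and let $\theta\to0$.
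\end{proof}

\begin{lemma}\label{lem:integrate}
Let $\nu$ be a finite measure, let $\xi_n(z)\ge0$ be jointly measurable random functions, and let $\bar\xi\ge0$ be $\nu$-integrable. Suppose that $\xi_n(z)\le\bar\xi(z)+\oP$ for $\nu$-almost every $z$, and that $\limsup_n\E\int\xi_n^\gamma\,d\nu<\infty$ for some $\gamma>1$. Then $\int\xi_n\,d\nu\le\int\bar\xi\,d\nu+\oP$.
\end{lemma}
\begin{proof}
By Fubini's theorem and bounded convergence, $(\xi_n-\bar\xi)_+$ tends to zero in measure on the product of $\nu$ and the probability space. The moment bound makes it uniformly integrable, so $\E\int(\xi_n-\bar\xi)_+\,d\nu\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:link}]
On the event $W^k(L)>ns^{d+1}$, replace $L$ by $D$. We may therefore assume that $W^k(L)\le ns^{d+1}$ always. Take $n$ so large that $k>2ns^d$ and $ns^d\ge1$. For $P$-almost every $z$, define
\[
\xi_n(z):=\frac{1}{s\,P(K(z))}\int_{K(z)}\delta_L\,dP,\qquad\text{so that}\qquad\int\xi_n\,dP=\frac{M(L)}{s}.
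\]

\paragraph{Step 1.}
We prove a moment bound. Let $1\le a\le\operatorname{diam}(\cX)/s$. Partition $\cX$ into at most $c(as)^{-d}$ Borel cells of diameter at most $as/2$, where $c$ depends only on $\cX$ and $d$.

Suppose that a cell $G$ contains a point with $\delta_L>as$. Any pool point $y\in G$ then has $\delta_L(y)>as/2$, so $G\subset B(y,\delta_L(y))$. Its score gives
\[
\frac{as}{2}\min\{k,nP_n(G)\}\le ns^{d+1}.
\]
Since $k>2ns^d$, it follows that $P_n(G)\le2s^d$. This also holds if $G$ contains no pool point.

Every cell satisfies $P(G)\Pr(P_n(G)\le2s^d)\le4s^d$. This is immediate if $P(G)\le4s^d$. Otherwise Chebyshev's inequality bounds the probability by $4/(nP(G))$, and $4/n\le4s^d$. Summing over the cells gives
\[
\E\,P(\delta_L>as)\le4c\,a^{-d}.
\]
For larger $a$ the left side vanishes. As $d\ge2$, the quantity $\E\int(\delta_L/s)^{3/2}\,dP$ is bounded in $n$. By Jensen's inequality, so is $\E\int\xi_n^{3/2}\,dP$.

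\paragraph{Step 2.}
Fix a Lebesgue point $z$ with $p(z)>0$ and numbers $r>r'>\rho(z)$. Write $K=K(z)$. By Lemma~\ref{lem:local}, with probability tending to one, every $y$ within distance $rs$ of $K$ satisfies
\[
r's\,P_n(B(y,r's))>s^{d+1}\qquad\text{and}\qquad P_n(B(y,(r-r')s))>0 .
\]
For large $n$ we also have $r'sk>ns^{d+1}$, by~\eqref{eq:scale}. A pool point $y$ within distance $rs$ of $K$ must then have $\delta_L(y)<r's$, as otherwise its score would exceed $ns^{d+1}$. Every point of $K$ is within $(r-r')s$ of such a pool point. Hence $\delta_L\le rs$ on $K$ with probability tending to one.

\paragraph{Step 3.}
For $x\in L$, let $U_x$ be the intersection of $B(x,rs)$ with the Voronoi cell of $x$. It is convex and contains $x$. Let $\ell(w)\le rs$ be its radial function about $x$. Polar coordinates give
\[
\int_{U_x}\delta_L\,dy=\int_{S^{d-1}}\frac{\ell(w)^{d+1}}{d+1}\,dw\le\frac{d}{d+1}\,rs\operatorname{vol}(U_x).
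\]
The sets $U_x$ that meet $K$ have disjoint interiors and lie in a cube of side $(T+4r)s$. On the event of Step~2 they cover $K$. On that event,
\[
\int_K\delta_L\,dP\le p(z)\,\frac{d}{d+1}\,rs\,(T+4r)^ds^d+rs\int_K|p(y)-p(z)|\,dy .
\]
Since $z$ is a Lebesgue point, the last integral is $o(s^d)$ and $P(K)=(p(z)+o(1))(Ts)^d$. Letting $r\downarrow\rho(z)$, we obtain
\[
\xi_n(z)\le\frac{d}{d+1}\,\rho(z)\Big(1+\frac{4\rho(z)}{T}\Big)^d+\oP .
\]
The function on the right is $P$-integrable by~\eqref{eq:rho}. Step~1 and Lemma~\ref{lem:integrate} now give
\[
\frac{M(L)}s\le\frac d{d+1}\int\rho\,(1+4\rho/T)^d\,dP+\oP
\]
for each fixed $T$. As $T\to\infty$, the integral tends to $J$ by dominated convergence.
\end{proof}

\section{Proof of Theorem~\ref{thm:dafps}}\label{app:dafps}
\begin{proof}
Fix $\theta>0$ and define $s$ by
\[
s^d:=(1+\theta)\,2^d\Delta_dJ/b' .
\]
Then~\eqref{eq:scale} holds. Let $S$ be the set of points added in weighted steps with score greater than $ns^{d+1}$. We will show that $|S|<b'$ with probability tending to one.

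Suppose that $x\in S$ was selected after $y\in S$. At that time $\delta_L(x)\le\|x-y\|$, and therefore
\begin{equation}\label{eq:sep}
\|x-y\|\;P_n\big(B(x,\|x-y\|)\big)>s^{d+1}.
\end{equation}
With the grid of Appendix~\ref{app:link}, put $N_K:=|S\cap K|$ and $\xi_n(z):=T^{-d}N_{K(z)}$. Then $\int\xi_n\,dz=s^d|S|$. For large $n$, the function $\xi_n$ vanishes outside the bounded set $U$ of points within distance $1$ of $\cX$.

\paragraph{Step 1.}
We prove a deterministic moment bound. Here $c$ denotes constants depending only on $d$. Fix a grid cube $K$ and a number $0<h\le Ts$. Let $3K$ be the concentric cube of triple side, and put $\mu_K:=P_n(3K)$. For $x\in S\cap K$, let $\sigma_x$ be its distance to the points of $S\cap K$ selected earlier, with $\sigma_x=\infty$ for the first point.

The points with $\sigma_x>h$ are more than $h$ apart, so there are at most $c(Ts/h)^d$ of them. Now let $r=2^{-j}h$ with $j\ge1$, and consider the points with $r<\sigma_x\le2r$. They are more than $r$ apart, so by comparison of volumes no point lies in more than $5^d$ of their balls $B(x,2r)$. These balls lie in $3K$, and by~\eqref{eq:sep} each has $P_n$-mass greater than $s^{d+1}/(2r)$. There are thus at most $2\cdot5^dr\mu_K/s^{d+1}$ such points. Summing over $j$ gives
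\[
N_K\le c\Big(\frac{Ts}{h}\Big)^d+c\,\frac{h\mu_K}{s^{d+1}} .
\]
Choose $h=Ts\,\Lambda^{-1/(d+1)}$ with $\Lambda:=1+T\mu_K/s^d$. Then $N_K\le c\Lambda^{d/(d+1)}$, and so
\[
\int\xi_n^{1+1/d}\,dz=\frac{s^d}{T}\sum_KN_K^{1+1/d}\le\frac cT\sum_{K\cap\cX\neq\emptyset}(s^d+T\mu_K).
\]
This is bounded in $n$, since $O(s^{-d})$ cubes meet $\cX$ and $\sum_K\mu_K=3^d$.

\paragraph{Step 2.}
Fix a Lebesgue point $z$ of $p$, possibly with $p(z)=0$, and a number $0<r<\rho(z)$. By Lemma~\ref{lem:local}, with probability tending to one, $rs\,P_n(B(x,rs))<s^{d+1}$ for all $x\in K(z)$. By~\eqref{eq:sep}, the points of $S\cap K(z)$ are then more than $rs$ apart. The balls of radius $rs/2$ around them are disjoint and lie in a cube of side $(T+r)s$. Repeating this cube periodically gives a packing of $\R^d$, so
\[
N_{K(z)}\,V_d\,(r/2)^d\le\Delta_d\,(T+r)^d .
\]
Letting $r\uparrow\rho(z)$, we obtain
\[
\xi_n(z)\le\frac{2^d\Delta_d}{V_d}\Big(\frac1{\rho(z)}+\frac1T\Big)^d+\oP .
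\]
Apply Lemma~\ref{lem:integrate} with Lebesgue measure on $U$, and then let $T\to\infty$. By~\eqref{eq:rho} and dominated convergence,
\[
s^d|S|\le2^d\Delta_dJ+\oP .
\]

\paragraph{Step 3.}
By the choice of $s$, we have $|S|<b'$ with probability tending to one. On this event some weighted step has score at most $ns^{d+1}$. That score equals $W^k$ of the set selected before the step. By monotonicity, the output satisfies $W^k(L)\le ns^{d+1}$. Theorem~\ref{thm:link} applies, and since $\theta>0$ is arbitrary,
\begin{equation}\label{eq:absolute}
(b')^{1/d}M(L)\le2\Delta_d^{1/d}\,\frac{d}{d+1}\,J^{1+1/d}+\oP .
\end{equation}

\paragraph{Step 4.}
Zador's theorem \citep[Theorem~6.2]{GL00} states that for every density $p$ with bounded support,
\[
\lim_{b\to\infty}b^{1/d}M_b^*=\kappa_d\Big(\int p^{d/(d+1)}\,dx\Big)^{1+1/d},
\]
where $\kappa_d$ is the limit for the uniform law on the unit cube. For that law, any $b$ points leave mass at least $1-bV_dr^d$ at distance greater than $r$. Integrating over $0\le r\le(bV_d)^{-1/d}$ gives $\kappa_d\ge\frac d{d+1}V_d^{-1/d}$. Hence
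\[
\lim_{b\to\infty}b^{1/d}M_b^*\ge\frac{d}{d+1}\,J^{1+1/d}.
\]
With~\eqref{eq:absolute} this proves~\eqref{eq:ratio}. The bound for $R_{\cD}$ follows from~\eqref{eq:medoid}.
\end{proof}

\section{Proof of Theorem~\ref{thm:approx}}\label{app:approx}
\begin{proof}
Steps 1 and 2 prove (a), Step~3 proves (b), and Steps 4 and 5 prove (c).

\paragraph{Step 1.}
Run DA-FPS for one extra step. Let $x_1,\dots,x_{b+1}$ be the selected points and let $L_j:=\{x_1,\dots,x_j\}$. For $2\le j\le b+1$,
\[
W^k(L_b)\le W^k(L_{j-1})\le k\,\delta_{L_{j-1}}(x_j).
\]
The second inequality holds in a weighted step because $x_j$ maximizes the score, and in an FPS step because $x_j$ maximizes the distance.

Let $O$ be an optimal set. For $x\in D\setminus O$, the ball $B(x,\delta_O(x))$ contains both $x$ and a point of $O$, so $\omega_O^k(x)\ge2$. Thus $\delta_O\le W^*/2$ on $D$. Two selected points $x_i,x_j$ with $i<j$ share a nearest point in $O$. Then $\delta_{L_{j-1}}(x_j)\le\|x_i-x_j\|\le W^*$, which gives $W^k(L_b)\le kW^*$.

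\paragraph{Step 2.}
Let $b=2$, $0<\theta<1/k$ and $D=\{-1,0,1\}\cup Z$, where $Z\subset(3-\theta,3)$ has $n-3$ points. Selecting $0$ and any point of $Z$ gives the points $\pm1$ score $2$, and the points of $Z$ score at most $k\theta$. So $W^*\le2$.

With probability at least $1-(k+2)/n$, DA-FPS starts at a point $z\in Z$ such that at least $k$ points of $Z$ are at most $z$. The point $-1$ is then the unique farthest point and has weight $k$, so either kind of step selects it. Afterwards the point $1$ has distance $z-1>2-\theta$ and weight $k$. The ratio is at least $(1-\theta/2)k$. Let $n\to\infty$ and $\theta\to0$.

\paragraph{Step 3.}
Algorithm~\ref{alg:threshold} tries at most $n^2$ values of $\tau$, so it runs in polynomial time. For each of them, monotonicity of $\phi$ gives
\[
A_x=D\cap B(x,r_x),\qquad r_x\min\{k,|A_x|\}\le\tau .
\]
Since $k\ge3$, the inequality $r_x>\tau/3$ implies $|A_x|=2$. Thus $c_x$ is well defined.

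The optimum $W^*$ is a value of $\phi$. For $\tau=W^*$, an optimal set meets every $A_x$, so at most $b$ of these sets can be pairwise disjoint. The algorithm therefore stops at some $\tau\le W^*$.

Fix this $\tau$ and a point $y\in D$. There is a kept point $x$, possibly $y$ itself, with $r_x\ge r_y$ and $A_x\cap A_y\ne\emptyset$. If $r_x\le\tau/3$, then $c_x=x$ and $\|y-c_x\|\le2\tau/3$, so $\phi(y,c_x)\le2k\tau/3$.

If $r_x>\tau/3$, then $A_x=\{x,c_x\}$, and we claim that $c_x\in A_y$. Otherwise $x\in A_y$, so $\|x-y\|\le r_y\le r_x$ and $y\in\{x,c_x\}$. Both cases give $c_x\in A_y$, a contradiction. Hence $\phi(y,c_x)\le\tau\le2k\tau/3$. This proves (b).

\paragraph{Step 4.}
It is NP-hard to decide whether a simple graph $(V,E)$ has a vertex cover with at most $j$ vertices \citep{Karp72}. By adding isolated vertices we may assume that $|V|>\max\{j,k\}$.

Fix a rational $\theta\in(0,1)$. Let $D=V\cup E\cup\{y,z\}$ and $b=j+1$. Put $z$ at distance $1$ from $y$ and from every vertex. Put each edge at distance $1+\theta$ from its two endpoints. All other distances between distinct points are $2$. This is a metric, because all non-zero distances lie in $[1,2]$.

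If a cover with at most $j$ vertices exists, select it together with $z$. The vertices and $y$ have score at most $2$, and the edges have score $3(1+\theta)$. So $W^*\le3(1+\theta)$.

Conversely, suppose that $|L|=b$ and $W^k(L)<2k$. A point at distance $2$ from $L$ would have weight $k$, so there is no such point. Thus $L$ meets $\{y,z\}$, and it meets $\{f,v,w\}$ for each edge $f=vw$. Dropping $y,z$ and replacing each selected edge by an endpoint gives a cover with at most $j$ vertices. The gap between the two cases is $2k/(3+3\theta)$, and $\theta$ can be arbitrarily small.

\paragraph{Step 5.}
For the Euclidean case, take orthonormal vectors $\bse_0$, $(\bse_v)_{v\in V}$ and $(\bse_f)_{f\in E}$. Let $b=|V|+j$, and let the pool consist of the points
\[
a_v=2\bse_v,\qquad z_v=2\bse_v+2\bse_0,\qquad y_v=3\bse_v+4\bse_0,\qquad x_f=\bse_v+\bse_w+2\bse_f
\]
for $v\in V$ and $f=vw\in E$. Their squared distances are as follows.
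\begin{center}
\begin{tabular}{llll}
From & Nearest other points & All remaining points & Equality holds for\\\hline
$a_v$ & $z_v$, at $4$ & at least $6$ & \\
$y_v$ & $z_v$, at $5$ & at least $17$ & $z_{v'}$ with $v'\ne v$\\
$x_f$, $f=vw$ & $a_v,a_w$, at $6$ & at least $10$ & $a_{v'}$ with $v'\notin f$
\end{tabular}
\end{center}
Given a cover with at most $j$ vertices, select all $z_v$ and the points $a_v$ of the cover. This shows that $W^*\le\max\{4,2\sqrt5,3\sqrt6\}=3\sqrt6$.

Conversely, if $L$ misses $\{y_v,z_v\}$, then $y_v$ has distance at least $\sqrt{17}$ and weight $k$. If $L$ misses $\{x_f,a_v,a_w\}$ for an edge $f=vw$, then $x_f$ has distance at least $\sqrt{10}$ and weight $k$. So a set with $|L|=b$ and $W^k(L)<k\sqrt{10}$ spends at least $|V|$ points on the pairs $\{y_v,z_v\}$. Its other points give a cover with at most $j$ vertices, as in Step~4. The gap is $k\sqrt{10}/(3\sqrt6)=\sqrt{15}\,k/9$.
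\end{proof}

\end{document}
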